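\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mA}{{\mathcal A}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mH}{{\mathcal H}}
\newcommand{\mI}{{\mathcal I}}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mL}{{\mathcal L}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}

\title{Decentralized Signal Control with Backlog Bounded by Local Spare Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard guarantee for BackPressure signal control bounds the mean number of cars by $K/\epsilon$, where $\epsilon$ is one margin for the whole network. On an arterial at a fixed load this bound is quadratic in the number $N$ of roads. We give a fixed cycle, cyclic phase policy whose mean backlog is at all times $O(\log N\sum_j 1/\epsilon_j)$, where $\epsilon_j$ is the spare capacity of junction $j$ under the free-flow load. Demand may vary in time, the topology is arbitrary, and junctions communicate only with neighbours. Neither demand nor turning fractions are known or estimated. The implied constant depends only on the data of single junctions and on how often a car revisits a road. We assume bounded independent arrivals, independent turns with fixed probabilities, exact counts, and junctions that either know their potential discharge or can end a road's green early. On an arterial, no policy improves the bound by more than the logarithmic factor.
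\end{abstract}

\section{Introduction}

A city may have thousands of signalized junctions, and a signal control policy should keep working as this number grows. Decentralized policies meet one half of this requirement, since the computation at a junction does not grow with the network. This paper concerns the other half: the queues at a junction should not grow much with the network either.

Most decentralized policies with a stability guarantee derive from the BackPressure algorithm of \cite{TE}, which was adapted to roads in \cite{Wong,Var}. Le, Kov\'acs, Walton, Vu, Andrew and Hoogendoorn \cite{Le} proposed a version with a fixed cycle in which every phase receives positive green time. Their main theorem states that the long run average number of cars is at most $K/\epsilon$, provided that in every cycle the demand would stay feasible if $\epsilon$ were added to the arrival rate of every road. Later work treats other cycle constraints \cite{And,Lev} and switching losses \cite{Hsieh}; see \cite{Review} for a recent survey. These guarantees rest on a quadratic Lyapunov function for the whole network. For $N$ roads and bounded degrees, that argument gives a constant $K$ of order $N$ at best.

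We address two weaknesses of such a bound. The first is its growth with the length of routes. The extra arrivals that define $\epsilon$ accumulate along a route. An arterial of $N$ junctions, each with spare capacity $\gamma$, thus has $\epsilon\le\gamma/N$, and the bound is of order $N^2/\gamma$. BackPressure does build up a quadratic backlog \cite{BSS,Sto}, because it needs a queue gradient to move traffic. The second weakness is that one nearly saturated junction makes $\epsilon$ small, and the bound then deteriorates for all $N$ roads.

Two lines of work offer alternatives. The first keeps maximal stability while avoiding gradients in the physical queues. It includes shadow queues \cite{BSS,JJS}, virtual queues that ignore the order of hops \cite{SM}, and proportional policies \cite{Wal,BDW,NC}. We know of no proof that these policies have a near-linear backlog in general networks. The second line obtains bounds of the right order by emulating a product-form network. This has been done for single-hop networks \cite{SWZ}, for multi-hop networks at the price of part of the capacity \cite{JS}, and for acyclic networks under central control \cite{SX}. These are the closest results to ours. They use stationary input and routes that are known to the scheduler.

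We prove a bound of order $\log N\sum_j1/\epsilon_j$, in which each junction contributes according to its own spare capacity. It holds up to full capacity, in any topology, for time varying demand and for unknown turning fractions. Its constant is independent of $N$ when the junctions come from a fixed list of types, arrivals at different roads are independent, and the probability of returning to a road is bounded away from one. For the arterial it gives $N\log N/\gamma$. If a road's green can be ended early, each individual queue also obeys a bound that needs spare capacity only at its own junction and at those immediately upstream. The rest of the network may be overloaded.

Spare capacity here is measured against the load that would reach a junction if nothing delayed the traffic. For constant demand this is the usual solution of the traffic equations, and one exchange of messages per cycle suffices. If demand varies arbitrarily and only the hypothesis of \cite{Le} is assumed, one exchange gives $O(N\log N/\epsilon)$, and sufficiently many exchanges per cycle give the sharper bound.

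Our information requirements differ from those of \cite{Le}. That paper uses noisy queue lengths and estimated turning fractions, and it allows correlated turns within a cycle. We use exact counts of arrivals and turns, and cars turn independently. A junction must also know its potential discharge in each cycle or be able to end a road's green early.

The policy sends ahead of the queued traffic a flow of tokens, which replay the recorded turns of earlier cars. Several ingredients are borrowed. The exponential green split is that of \cite{Le}. Scheduling on virtual queues follows \cite{BSS,SM}. Meeting a request from stock and replenishing afterwards is the base-stock idea \cite{CS}, and logarithmic safety stocks appear in \cite{Meyn}. Attaching routing decisions to stations is the construction used in \cite{BF}. The new step is a rule for releasing stock under which the token flow has Poisson-like upper fluctuations on every time scale, whatever the state of the other junctions (Lemma~\ref{lem:flow}).

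Section~\ref{sec:policy} gives the model and the policy, and Section~\ref{sec:math} states the main results. Section~\ref{sec:comp} compares them with lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Cyclic Phase Replay Traffic Signal Control}\label{sec:policy}

\subsection{Notation and Network Description}

We follow the notation of \cite{Le}. The set $\mI$ of $N\ge2$ in-roads is partitioned among the junctions $j\in\mJ$. We write $i\in j$ or $j=j(i)$ when $i$ belongs to $j$, and $n_j$ for the number of in-roads of $j$. Junction $j$ has a finite set $\mS_j$ of phases. A phase is a vector $\sigma=(\sigma_i:i\in j)\ge0$ of service rates. A cycle has length $T$, of which $L<T$ is lost, so the rates that $j$ can sustain form the set
\[
\mC_j=\Big\{s\in\bR_+^{n_j}:\ s\le\sum_{\sigma\in\mS_j}\rho_\sigma\sigma\ \text{ for some }\rho\ge0\text{ with }\sum_\sigma\rho_\sigma\le1-\tfrac LT\Big\}.
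\]

A car leaving $i$ joins $k$ with probability $\bar p_{ik}$ and exits with the remaining probability. We write $ik\in\mL$ if $\bar p_{ik}>0$. The matrix $I-\bar p$ is invertible. Using row vectors, put
\[
G=\sum_{d\ge0}\bar p^{\,d},\qquad g=\one G .
\]
Thus $G_{ik}$ is the mean number of visits to $k$ by a car that starts at $i$. We have $G_{ik}\le G_{kk}$ and $1\le g_k\le NG_{kk}$.

\subsection{Queue Dynamics Model}

Let $Q_i(t)$ be the number of cars at $i$ when cycle $t$ begins, and let $Q^\Sigma(t)=\sum_iQ_i(t)$. The network starts empty; other initial states are treated at the end of Appendix~\ref{sec:formal}. In cycle $t$, junction $j$ gives a proportion $P^j_\sigma(t)>0$ of the cycle to phase $\sigma$, with $\sum_\sigma P^j_\sigma(t)=1-L/T$. The potential number of departures from $i\in j$ is a random variable $S_i(t)$ with conditional mean
\[
\mu_i(t)=\sum_{\sigma\in\mS_j}\sigma_iP^j_\sigma(t).
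\]
Departing cars reach their next in-road by the start of cycle $t+1$. So do $A_i(t)$ external arrivals at $i$, whose mean is $\bar a_i(t)$. Appendix~\ref{sec:ass} lists the boundedness and independence assumptions, which are in force throughout.

The policy maintains a counter $W_i(t)$ for each in-road, and the network is run in one of two modes.
\begin{itemize}
\item \emph{Free mode.} Exactly $S_i(t)\wedge Q_i(t)$ cars depart, as in \cite{Le}, and the junction knows $S_i(t)$ at the end of the cycle. An example is discharge at a fixed headway, with green times rounded at random by the controller.
\item \emph{Metered mode.} In-road $i$ turns red once $W_i(t)$ cars have passed, so $S_i(t)\wedge W_i(t)$ cars depart. Only this number needs to be observed.
\end{itemize}

\subsection{Cyclic Phase Replay Control Policy}

Each in-road keeps a \emph{log}, which lists in order of departure where its cars went next. It also holds \emph{tokens}, each of which is either \emph{moving} or \emph{parked}. Let $B_i$ be the number of parked tokens at $i$. Initially there are no tokens and $W_i=0$. We write $W_i(t)$ and $B_i(t)$ for the values at the start of cycle $t$. The parameters are $\eta>0$, $M\ge2$ and an integer $m\ge1$. Cycle $t$ proceeds as follows.

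\begin{enumerate}
\item Each junction $j$ sets
\begin{equation}\label{split}
P^j_\sigma(t)=\Big(1-\frac LT\Big)\frac{\exp\{\eta\sum_{i\in j}\sigma_iW_i(t)\}}{\sum_{\pi\in\mS_j}\exp\{\eta\sum_{i\in j}\pi_iW_i(t)\}} .
\end{equation}
\item Cars are served and their turns are logged. Each $W_i$ is replaced by $(W_i-S_i(t))^+$.
\item At each in-road with $B_i\ge1$, one parked token is \emph{released}, that is, made moving, with probability $1/(M^2B_i)$.
\item There are $m$ \emph{exchanges}. In each of them, all in-roads do the following.
\begin{enumerate}
\item If $B_i<W_i$, moving tokens are parked until $B_i=W_i$.
\item Each remaining moving token reads the oldest unread entry of the log of $i$. It goes to the in-road named there, or disappears if the entry is an exit. In the first exchange of the cycle, $A_i(t)$ new moving tokens also arrive at $i$.
\item Every token that has just arrived at $i$ adds one to $W_i$.
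\end{enumerate}
\end{enumerate}

Appendix~\ref{sec:replay} shows that the tokens and log entries needed in step 4 always exist. Every phase has positive time in every cycle, so the phases can run in a fixed order. An exchange sends one integer along each link. A natural choice of parameters is $m=1$ and $M=N$.

The counter $W_i$ is the service that $i$ owes for the tokens it has received. As long as this debt is covered by the stock $B_i$, tokens pass through $i$ without waiting. Downstream junctions then see the demand undistorted by the signals at $i$. The stock rises at once when needed and falls very slowly, so its changes disturb other junctions little.

\section{Mathematical Results -- Local Bounds for the Replay Policy}\label{sec:math}

\subsection{Stability Region and Local Spare Capacity}

The stability region $\mA$ consists of the vectors $a\ge0$ such that $a+s\bar p<s$ for some $s\in\prod_j\mC_j$. No policy is stable for constant demand outside its closure \cite{Le,Var}.

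Put $\bar a(t)=0$ for $t<0$ and define the \emph{free-flow load}
\begin{equation}\label{load}
\lambda(t)=\sum_{d\ge0}\bar a\big(t-\lfloor d/m\rfloor\big)\,\bar p^{\,d}.
\end{equation}
For $m=1$, this is the mean number of cars that would join each in-road in cycle $t$ if no car were ever held up. We say that junction $j$ has \emph{spare capacity} $\epsilon_j>0$ with \emph{surge} $\beta_j\ge0$ if there are vectors $\nu(t)\in\bR_+^{n_j}$ such that
\begin{equation}\label{local}
\nu(t)+\epsilon_j\one\in\mC_j,\qquad
\sum_{r=s}^{t-1}\big(\lambda_i(r)-\nu_i(r)\big)\le\beta_j
\qquad(i\in j,\ 0\le s\le t).
\end{equation}
If the free-flow load always leaves a margin $\epsilon_j$ at $j$, then $\beta_j=0$. A positive surge allows peak periods during which the load exceeds capacity.

Finally, let
\[
R_j=\max_{k\in j}\ \max\{G_{kk},\,g_k/M\}.
\]
If $M\ge N$, or if $M\ge\max_kg_k$, then $R_j=\max_{k\in j}G_{kk}$. This equals $1$ when no car can return to a road it has left, and it is at most $2$ when returns have probability at most $1/2$.

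\subsection{Main Theoretical Results}

\begin{theorem}\label{thm1}
Run the replay policy in either mode, under the assumptions of Appendix~\ref{sec:ass}. Suppose that junction $j$ satisfies \eqref{local}. There is a constant $K_j$, depending only on $\mS_j$, $\eta$, $S_{\max}$, $a_{\max}$ and $R_j$, such that for all $i\in j$, $t\ge0$ and $y\ge0$,
\begin{gather}
\bP\Big(W_i(t)+B_i(t)>K_j\Big(\beta_j+\frac{\log M+y}{\epsilon_j}\Big)\Big)\le e^{-y},\label{tail}\\
\bE\big[W_i(t)+B_i(t)\big]\le\Theta_j:=K_j\Big(\beta_j+\frac{\log M}{\epsilon_j}\Big).\label{mean}
\end{gather}
No condition is placed on the other junctions. The physical queues satisfy the following for all $t$.
\begin{enumerate}
\item[(a)] If every junction satisfies \eqref{local}, then
\[
\bE\,Q^\Sigma(t)\le\sum_{j\in\mJ}n_jK_j\Big(\beta_j+\frac{\log M}{\epsilon_j}\Big).
\]
\item[(b)] In metered mode, if $j(k)$ and every $j(i)$ with $ik\in\mL$ satisfy \eqref{local}, then
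\[
\bE\,Q_k(t)\le\Theta_{j(k)}+\sum_{i:ik\in\mL}\Theta_{j(i)} .
\]
\end{enumerate}
\end{theorem}

The next result uses the demand hypothesis of \cite[Theorem 1]{Le}.

\begin{theorem}\label{thm2}
In the setting of Theorem~\ref{thm1}, suppose that $\bar a(t)+\epsilon\one\in\mA$ for some $\epsilon>0$ and all $t$. Let $\epsilon_j$ be the largest number such that $((\bar a(t)G)_i+\epsilon_j:i\in j)\in\mC_j$ for all $t$. Then
\[
\epsilon_j\ge\epsilon\min_{i\in j}g_i\ge\epsilon .
\]
With $K=(1+2S_{\max}^2)\max_jn_jK_j$, the following hold for all $t$.
\begin{enumerate}
\item[(a)] For every $m$ we have $\bE\,Q^\Sigma(t)\le KN\log M/\epsilon$. In particular, the policy is stable throughout $\mA$ for every choice of its parameters.
\item[(b)] If the demand is constant, or if $m$ is so large that $\one\bar p^{\,m}\le\frac12\one$, then
\begin{equation}\label{main}
\bE\,Q^\Sigma(t)\le K\log M\sum_{j\in\mJ}\frac1{\epsilon_j}.
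\end{equation}
\end{enumerate}
\end{theorem}

For bounded $K$, part (a) is the usual bound $O(N/\epsilon)$ with an extra logarithm, and the improvement is in part (b). The number $g_i$ measures how much road feeds into $i$; on an arterial it is the position of $i$. If all the $g_i$ and $M$ are of order $H$, then \eqref{main} is smaller than $N/\epsilon$ by a factor of order at least $H/\log H$. Moreover, a single bottleneck enlarges only one term of the sum.

These results hold for arbitrary phase sets. The statement in \cite{Le} needs a further assumption on the phases, as the following example shows. Take $L=0$ and two junctions with in-roads $\{1,2\}$ and $\{3,4\}$, each with phases $(1,1)$ and $(0,0)$. Let $\bar p_{23}=\bar p_{41}=1$, let cars exit after roads $1$ and $3$, and let $a=(0.6,0,0.6,0)$. Then $a+0.05\cdot\one\in\mA$, as witnessed by $s=(0.8,0.1,0.8,0.1)$. The BackPressure weights of the two green phases are $Q_1-Q_3$ and $Q_3-Q_1$. Their shares of the cycle therefore add up to $1$, which is less than the demand $1.2$.

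\section{Analytical Comparison -- Performance on an Arterial}\label{sec:comp}

Consider $N$ junctions in a line, with $L=0$. Junction $j$ has a single in-road, also called $j$. It has a green phase of rate $\sigma_j=a+\epsilon_j\le1$ and a pedestrian phase of rate $0$. Cars enter road $1$ as a Bernoulli process of rate $a\in(0,1)$ and traverse the whole line. If $P^j(t)$ is the green share, then $S_j(t)$ is the indicator of $\zeta_j(t)\le\sigma_jP^j(t)$, where the $\zeta_j(t)$ are independent and uniform on $[0,1]$. Write
\[
\bar Q=\liminf_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\bE\,Q^\Sigma(t).
\]

\begin{proposition}\label{prop1}
On this arterial the following hold.
\begin{enumerate}
\item[(a)] The replay policy with $m=1$ and $M=N$ has $\sup_t\bE\,Q^\Sigma(t)\le K\log N\sum_j1/\epsilon_j$, where $K$ depends only on $\eta$.
\item[(b)] Every policy has $\bar Q\ge a(1-a)\sum_j1/\epsilon_j$.
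\item[(c)] If all $\sigma_j=1$ and $a>1/2$, the policy of \cite{Le} with exact measurements has
\[
\bar Q\ge\frac{N(N+1)}2\Big(\frac a\eta\log\frac a{1-a}-(1-a)\Big).
\]
\end{enumerate}
\end{proposition}

Thus the sum in \eqref{main} is necessary, even under central control with known demand. For $a=3/4$ and the value $\eta=2.5$ used in the simulations of \cite{Le}, the bracket in (c) exceeds $0.07$. The backlog of that policy is then at least quadratic in $N$, while that of the replay policy is $O(N\log N)$. Part (c) is the analogue, for the cyclic policy, of the effect found in \cite{BSS,Sto}.

\section{Conclusion}\label{sec:concl}

Under independent turns and exact counts, a decentralized cyclic phase policy can replace the network-wide bound $K/\epsilon$ by a sum of contributions from single junctions. The result is within a logarithmic factor of optimal on an arterial. We do not know whether this factor can be removed in general. We have not optimized the constants or run simulations, so the results concern scaling and do not establish an advantage on a given small network. Counting errors, correlated turns and finite road storage are left for future work.

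\appendix

\section{Replay of Turning Decisions}\label{sec:replay}

\begin{lemma}\label{lem:book}
The policy is well defined in both modes, and
\begin{equation}\label{dom}
Q^\Sigma(t)\le\sum_i\big(W_i(t)+B_i(t)\big).
\end{equation}
In metered mode we also have $Q_k(t)\le W_k(t)+\sum_{i:ik\in\mL}B_i(t)$.
\end{lemma}

\begin{proof}
At any moment let $T_i$ be the number of tokens at $i$. Let $E_i'$ and $E_i$ be the numbers of tokens and of cars that have entered $i$ so far. Let $D_i$ be the length of the log, and put $D_i'=E_i'-W_i$.

A token arrival raises $T_i$ and $W_i$ together, step 2 does not raise $W_i$, and step 4(a) retains at least $W_i$ tokens. Hence $T_i\ge W_i$ throughout, and step 4(a) is always possible. It also follows that the number $E_i'-T_i$ of entries requested from the log never exceeds $D_i'$.

We show by induction on the cycle that $D_i'\le D_i$. While this holds, every token that enters $i$ corresponds to a distinct car that has entered $i$, so $E_i'\le E_i$. The quantities $D_i'$ and $D_i$ change only in step 2. There $D_i'$ becomes $(D_i'+S_i(t))\wedge E_i'$. In free mode $D_i$ becomes $(D_i+S_i(t))\wedge E_i$, with $E_i$ taken at the start of the cycle, and the inequality is preserved. In metered mode $D_i=D_i'$ and hence $W_i\le Q_i$. The required cars are therefore present, and the equality is preserved. So every requested entry exists.

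One token is created for each external car, and each token that disappears corresponds to a distinct car that has left. Hence $Q^\Sigma\le\sum_iT_i$ at the start of a cycle. The tokens moving at that time arrived in the last exchange, so at $i$ there are at most $W_i$ of them. Thus $T_i\le B_i+W_i$, which proves \eqref{dom}.

In metered mode the log of $i$ has $D_i'-(E_i'-T_i)=T_i-W_i\le B_i$ unread entries at the start of a cycle. The last claim follows because $Q_k-W_k=E_k-E_k'$ is the number of unread entries, in all logs, that name $k$.
\end{proof}

\section{Proof of the Main Results}

\subsection{Assumptions}\label{sec:ass}

\begin{enumerate}
\item The vector $S(t)$ is a function of the splits $P(t)$ and a noise variable $\zeta(t)$. For every value of the splits, $S_i(t)$ is an integer in $[0,S_{\max}]$ with mean $\mu_i(t)$. We take $S_{\max}\ge1$ and $S_{\max}\ge\sigma_i$ for all phases.
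\item The in-roads are partitioned into groups. In each cycle, different groups have independent external arrivals, and each group receives at most $a_{\max}\ge1$ cars. Single roads as groups give independent arrivals. One group allows any dependence between roads, with a correspondingly larger $a_{\max}$.
\item The $n$th car to leave $i$ goes to $Z_i(n)$, which has the law given by row $i$ of $\bar p$.
\item A release occurs at $i$ in cycle $t$ when $B_i(t)\ge1$ and $\omega_i(t)\le1/(M^2B_i(t))$, where $\omega_i(t)$ is uniform on $[0,1]$.
\item All the variables $\zeta(t)$, $A(t)$, $Z_i(n)$ and $\omega_i(t)$ are independent.
\end{enumerate}

The evolution of tokens, counters and splits makes no reference to $Q$, and it is the same in both modes. By the \emph{history} we mean the variables this evolution has used so far. It contains the log entries already read and excludes the unread ones. The history determines how many entries are read next from each log. Given the history, those entries are therefore independent, with the laws in Assumption 3.

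\subsection{Lemmas}

Let $u_i(t)$ be the number of token arrivals at $i$ in cycle $t$, so that
\begin{equation}\label{Wrec}
W_i(t+1)=(W_i(t)-S_i(t))^++u_i(t).
\end{equation}
For a sequence $f$ and an interval $I$ of cycles we write $f(I)=\sum_{t\in I}f(t)$. All sequences are zero at negative times.

The next lemma is the reason why junctions can be studied one at a time. It uses no capacity condition.

\begin{lemma}\label{lem:flow}
Let $k\in j$, $R=R_j$ and $0<\theta\le1/(4a_{\max}R)$. For every interval $I$ of at most $\ell$ cycles,
\[
\log\bE\,e^{\theta u_k(I)}\le(\theta+8a_{\max}R\theta^2)\,\lambda_k(I)+4R\theta\sqrt\ell .
\]
\end{lemma}

\begin{proof}
We may assume that $I$ is nonempty and contains no negative times. Number the exchanges so that cycle $t$ contains $mt,\dots,mt+m-1$. Let $I^*$ be the set of exchanges in $I$, and let $n_0=\min I^*$.

\emph{A single walker.} For $n\ge-1$, consider a walker that is at $i$ after exchange $n$ and moves according to $\bar p$ in every later exchange. Let $\phi_n(i)$ be the expectation of $e^{\theta v}$, where $v$ counts its arrivals at $k$ in the exchanges of $I^*$ after $n$. Put $\hat\phi_n(i)=e^\theta\phi_n(i)$ if $i=k$ and $n\in I^*$, and $\hat\phi_n(i)=\phi_n(i)$ otherwise. Both functions equal $1$ at the exit. The mean of $\hat\phi_n$ after one step from $i$ is $\phi_{n-1}(i)$.

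The identity $e^{\theta v}-1=(e^\theta-1)\sum_{l=0}^{v-1}e^{\theta l}$ and the Markov property give
\begin{equation}\label{expand}
\hat\phi_n(i)-1=(e^\theta-1)\sum_{n'\in I^*,\,n'\ge n}(\bar p^{\,n'-n})_{ik}\,\phi_{n'}(k).
\end{equation}
The same formula holds for $\phi_n(i)-1$ with $n'>n$. Since $G_{ik}\le R$, the finite number $\phi^*=\sup_{n,i}\phi_n(i)$ satisfies $\phi^*\le1+(e^\theta-1)R\phi^*$. Using $e^\theta-1\le\theta/(1-\theta)$ and $R\ge1$, we obtain
\[
(e^\theta-1)\phi^*\le\theta':=\frac{\theta}{1-2R\theta}\le\theta+4R\theta^2\le2\theta .
\]
We claim that
\begin{align}
\sum_{t\ge0}\sum_i\bar a_i(t)\big(\hat\phi_{mt}(i)-1\big)&\le\theta'\lambda_k(I),\label{s1}\\
\sum_{t\ge0}\big(\phi_{mt-1}(i)-1\big)&\le\theta'\ell\,G_{ik},\label{s2}\\
\sum_{n\ge0}\big(\phi_n(i)-\phi_{n-1}(i)\big)^+&\le\theta'G_{ik}.\label{s3}
\end{align}
The first follows from \eqref{expand} and \eqref{load}. The second follows from \eqref{expand} because, for each $d$, at most $\ell$ values of $t$ satisfy $mt-1+d\in I^*$. For the third, use the same walk to compute $\phi_n(i)$ and $\phi_{n-1}(i)$. The only step that can count for the former and not for the latter is step $n_0-n$, when $n<n_0$. It precedes all other counted steps. By the Markov property, the difference is at most $(e^\theta-1)(\bar p^{\,n_0-n})_{ik}\phi^*$ for $n<n_0$, and it is at most $0$ otherwise. Summing gives \eqref{s3}.

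\emph{All tokens.} Let $U_i^n$ be the number of tokens arriving at $i$ in exchange $n$, let $F_i^n$ be the number leaving, and let $B_i^n$ be the number parked afterwards. Set $U_i^{-1}=B_i^{-1}=0$. Conservation of tokens gives $F_i^n+B_i^n=U_i^{n-1}+B_i^{n-1}$.

Put $b=\lfloor\sqrt\ell/M\rfloor$. Let $\xi_i^n=1$ if $B_i^{n-1}>b$ and a release occurs at $i$ just before exchange $n$, and let $\xi_i^n=0$ otherwise. Only such a release lowers $(B_i-b)^+$, so
\begin{equation}\label{cons}
F_i^n+(B_i^n\wedge b)\le U_i^{n-1}+(B_i^{n-1}\wedge b)+\xi_i^n .
\end{equation}
Define
\[
\Psi_n=\theta\sum_{n'\in I^*,\,n'\le n}U_k^{n'}+\sum_i\big(U_i^n+(B_i^n\wedge b)\big)\log\phi_n(i).
\]
Then $\Psi_{-1}=0$, and $\Psi_n=\theta u_k(I)$ for $n=\max I^*$.

Condition on the history up to step 4(a) of exchange $n$. A token that arrives at $i'$ multiplies $e^{\Psi_n}$ by $\hat\phi_n(i')$. The departing tokens move independently, and one that leaves $i$ contributes a factor of mean $\phi_{n-1}(i)$. The new tokens contribute an independent factor of mean $\alpha_n$, where $\alpha_{mt}=\bE\prod_i\hat\phi_{mt}(i)^{A_i(t)}$ and $\alpha_n=1$ for other $n$. By \eqref{cons} and $\phi\ge1$, the conditional mean of $e^{\Psi_n}$ is at most
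\begin{equation}\label{step}
\alpha_n\,e^{\Psi_{n-1}}\exp\Big\{b\sum_i\big(\phi_n(i)-\phi_{n-1}(i)\big)^+\Big\}\prod_i\phi_{n-1}(i)^{\xi_i^n}.
\end{equation}
The last product equals $1$ unless $n=mt$ for some $t$. In that case, given the history after exchange $n-1$, the $\xi_i^n$ are independent with means at most $1/(M^2(b+1))$. The product then has conditional mean at most
\[
\exp\Big\{\frac{1}{M^2(b+1)}\sum_i\big(\phi_{n-1}(i)-1\big)\Big\}.
\]

To bound $\alpha_{mt}$, let $\Sigma$ be the sum of $A_i(t)(\hat\phi_{mt}(i)-1)$ over one group. By \eqref{expand}, $\Sigma\le2a_{\max}R\theta\le1$. The factor of this group is thus at most $e^\Sigma\le1+(1+2a_{\max}R\theta)\Sigma$. Independence of the groups and \eqref{s1} give
\[
\sum_n\log\alpha_n\le(1+2a_{\max}R\theta)\,\theta'\lambda_k(I)\le(\theta+8a_{\max}R\theta^2)\lambda_k(I).
\]
Now iterate \eqref{step}. By \eqref{s2} and \eqref{s3}, the remaining factors add at most
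\[
\theta'g_k\Big(b+\frac{\ell}{M^2(b+1)}\Big)\le\frac{2\theta'g_k\sqrt\ell}{M}\le4R\theta\sqrt\ell
\]
to the logarithm.
\end{proof}

For the rest of this subsection and in Appendix~\ref{sec:formal}, fix a junction $j$ that satisfies \eqref{local}. Write $\epsilon=\epsilon_j$, $\beta=\beta_j$ and $R=R_j$, and restrict all vectors to the in-roads of $j$. Note that $\nu_i(t)+\epsilon\le S_{\max}$. The constants $K_0,\dots,K_5$ depend only on the data listed in Theorem~\ref{thm1}. Define
\[
X_i=u_i-\lambda_i+\mu_i-S_i,\qquad \chi_i=u_i-\nu_i+\mu_i-S_i .
\]
Then $\chi_i(I)\le X_i(I)+\beta$ for every interval $I$, and $\chi_i(t)\ge-2S_{\max}$ for every $t$.

\begin{lemma}\label{lem:int}
There is a constant $K_0$ such that $\bP(X_i(I)>K_0\sqrt{\ell y})\le2e^{-y}$ whenever $i\in j$, $y\ge1$, and the interval $I$ has length $\ell\ge\max\{y,\beta\}$.
\end{lemma}

\begin{proof}
By \eqref{local}, $\lambda_i(I)\le(S_{\max}+1)\ell$. Apply Lemma~\ref{lem:flow} with $\theta=\sqrt{y/\ell}/(4a_{\max}R)$, together with Markov's inequality. Except with probability $e^{-y}$,
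\[
u_i(I)-\lambda_i(I)\le\frac y\theta+8a_{\max}R\theta\lambda_i(I)+4R\sqrt\ell\le(4a_{\max}R+2S_{\max}+2+4R)\sqrt{\ell y}.
\]
The variables $\mu_i(t)-S_i(t)$ are martingale differences, each confined to a predictable interval of length $S_{\max}$. By the Azuma--Hoeffding inequality, their sum over $I$ exceeds $S_{\max}\sqrt{\ell y}$ with probability at most $e^{-2y}$.
\end{proof}

We must next show that a disturbance of size $z$ produces counters of order $z+1/\epsilon$. The usual quadratic drift argument gives only $z/\epsilon$. For MaxWeight with constant rates, an additive bound of this kind is proved in \cite{STG}. We need it for varying rates and for the split \eqref{split}. We use a norm adapted to the phases, in the spirit of the convex set used in \cite{DI} for the Skorokhod problem. Below, $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:norm}
Let $\mH$ be a nonempty finite set of unit vectors in $\bR^n$. There are $\kappa>0$ and a norm $V$ with $|x|\le V(x)\le2|x|$ such that, for all $x\ne0$, all subgradients $v\in\partial V(x)$ and all $h\in\mH$,
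\[
h\cdot v>0\quad\Longrightarrow\quad h\cdot x\ge\kappa|x| .
\]
\end{lemma}

\begin{proof}
Let $E$ range over $\bR^n$ and all intersections of the hyperplanes $h^\perp$, $h\in\mH$. Let $\Pi_E$ be the orthogonal projection onto $E$, and let $\alpha\in(0,1]$ be the smallest nonzero value of $|\Pi_Eh|$. Put $\tau_d=\frac12(\alpha^2/5)^d$ and
\[
V(x)=\max_E\frac{|\Pi_Ex|}{\sqrt{1-\tau_{\dim E}}}.
\]
This is a norm with the stated bounds.

By scaling we may assume that $V(x)=1$, so that $|x|\le1$. A subgradient at $x$ is a convex combination of positive multiples of the vectors $\Pi_Ex$ for which $E$ attains the maximum. If $h\cdot v>0$, one such $E$ therefore has $h\cdot\Pi_Ex>0$. Let $d=\dim E$. Then $|\Pi_Ex|^2=1-\tau_d$ and $|x-\Pi_Ex|^2\le\tau_d$.

The space $E'=E\cap h^\perp$ is the orthogonal complement in $E$ of the nonzero vector $\Pi_Eh$. It has dimension $d-1$, so $|\Pi_{E'}x|^2\le1-\tau_{d-1}$. Hence
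\[
(h\cdot\Pi_Ex)^2=|\Pi_Eh|^2\big(|\Pi_Ex|^2-|\Pi_{E'}x|^2\big)\ge\alpha^2(\tau_{d-1}-\tau_d)\ge4\tau_d .
\]
It follows that $h\cdot x\ge2\sqrt{\tau_d}-\sqrt{\tau_d}\ge\sqrt{\tau_n}$. Take $\kappa=\sqrt{\tau_n}$.
\end{proof}

\begin{lemma}\label{lem:path}
There are constants $c\in(0,\frac12]$ and $K_1$, depending only on $\mS_j$, $\eta$ and $S_{\max}$, such that the following holds on every sample path. If $z\ge1/\epsilon$, $|W(0)|\le z+c\epsilon t$ and
\[
\chi_i([s,s'))\le z+c\epsilon(t-s)\qquad(i\in j,\ 0\le s\le s'\le t),
\]
then $|W(t)|\le K_1z$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:norm} to the coordinate vectors $\pm e_i$ and the vectors $(\pi-\sigma)/|\pi-\sigma|$ for distinct $\pi,\sigma\in\mS_j$. Put
\[
\Delta=3\sqrt{n_j}\,S_{\max},\qquad \varrho=4\Delta^2/\epsilon,\qquad C=\max\{S_{\max}^2,\,16|\mS_j|/\eta\}.
\]
Choose $K'>2$ such that $\kappa(K'/2-8\Delta^2)\ge\sqrt{n_j}+8\Delta^2+C$. Set $c=1/(4K')$ and $z_s=z+c\epsilon(t-s)$.

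\emph{Removing the disturbance.} Let $Y_i(0)=0$ and $Y_i(s+1)=(Y_i(s)+\chi_i(s)-\epsilon/2)^+$. For $s\le t$,
\[
0\le Y_i(s)=\max_{0\le r\le s}\Big\{\chi_i([r,s))-\frac\epsilon2(s-r)\Big\}\le z_s .
\]
Put $x=W-Y$ and $\delta(s)=x(s+1)-x(s)$. By \eqref{Wrec}, at each time,
\begin{equation}\label{incr}
\delta_i=\nu_i+\frac\epsilon2-\mu_i-\iota_i+(S_i-W_i)^+,
\end{equation}
where $\iota_i=(\epsilon/2-Y_i-\chi_i)^+\in[0,2S_{\max}]$. In particular $|\delta|\le\Delta$.

\emph{A Lyapunov function.} Consider the Moreau envelope
\[
\Phi(x)=\min_{x'}\Big\{V(x')+\frac{|x-x'|^2}{2\varrho}\Big\}.
\]
It satisfies $|x|-2\varrho\le\Phi(x)\le2|x|$. If $x^*$ is the minimizer, then $v=(x-x^*)/\varrho$ belongs to $\partial V(x^*)$. Thus $|v|\le2$. If $x^*\ne0$, then also $|v|\ge1$, since $v\cdot x^*=V(x^*)$. Using $x^*$ as a candidate at $x+\delta$ gives
\begin{equation}\label{descent}
\Phi(x+\delta)\le\Phi(x)+v\cdot\delta+\frac{|\delta|^2}{2\varrho}\le\Phi(x)+v\cdot\delta+\frac\epsilon8 .
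\end{equation}

Suppose that $\Phi(x(s))\ge K'z_s$ at some time $s<t$. As $2\varrho\le8\Delta^2z_s$, we have
\[
|x^*|\ge(K'/2-8\Delta^2)z_s,\qquad |W(s)-x^*|\le(\sqrt{n_j}+8\Delta^2)z_s .
\]
By Lemma~\ref{lem:norm} and the choice of $K'$, every $h\in\mH$ with $h\cdot v>0$ satisfies $h\cdot W(s)\ge C/\epsilon$. We use this three times.

First, $h=-e_i$ shows that $v\ge0$, because $W\ge0$. Second, $h=e_i$ shows that $W_i\ge S_{\max}$ whenever $v_i>0$, so $v_i(S_i-W_i)^+=0$ for all $i$. Third, let $\pi\in\mS_j$ maximize $\pi\cdot v$. If $\sigma\cdot v<\pi\cdot v$, then $(\pi-\sigma)\cdot W\ge|\pi-\sigma|C/\epsilon$, and \eqref{split} gives
\[
P^j_\sigma\,(\pi-\sigma)\cdot v\le2|\pi-\sigma|\,e^{-\eta|\pi-\sigma|C/\epsilon}\le\frac{2\epsilon}{\eta C}.
\]
Summing over $\sigma$ and using $\nu+\epsilon\one\in\mC_j$, we obtain
\[
(\nu+\epsilon\one)\cdot v\le\Big(1-\frac LT\Big)\pi\cdot v\le\mu\cdot v+\frac\epsilon8 .
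\]
Since $\sum_iv_i\ge|v|\ge1$, equation \eqref{incr} yields $v\cdot\delta\le-3\epsilon/8$. By \eqref{descent}, $\Phi$ falls by at least $\epsilon/4$ in this cycle.

\emph{Conclusion.} Let $s$ be the last time in $[0,t]$ with $\Phi(x(s))<K'z_s$. It exists because $\Phi(x(0))\le2z_0$. The next step raises $\Phi$ by at most $2\Delta+\epsilon/8$, and all later steps before time $t$ lower it. Therefore
\[
\Phi(x(t))\le K'z_s+2\Delta+\epsilon-\frac\epsilon4(t-s)=K'z+2\Delta+\epsilon .
\]
Finally $|W(t)|\le\Phi(x(t))+2\varrho+\sqrt{n_j}\,z$. This is at most a constant times $z$, because $z\ge1/\epsilon\ge1/S_{\max}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop1}}

Part (a) is a consequence of Theorem~\ref{thm1}(a), proved below, with $\beta_j=0$ and $R_j=n_j=S_{\max}=a_{\max}=1$. The constants depend on $\mS_j$ only through $n_j$, $|\mS_j|$ and the set $\mH$ in the proof of Lemma~\ref{lem:path}. Here $|\mS_j|=2$ and $\mH=\{\pm1\}$.

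For (b), let $D_j(t)$ count the departures from $j$ up to and including cycle $t$, and let $D_0(t)$ count the external arrivals. Under any policy,
\[
D_j(t)\le\big(D_j(t-1)+\mathbb I[\zeta_j(t)\le\sigma_j]\big)\wedge D_{j-1}(t-1),
\]
with equality if all lights are always green. By induction, the always green system has the fewest cars at every time. We use the discrete time Burke theorem \cite{HB}: a stationary queue with Bernoulli arrivals of rate $a$ and Bernoulli service of a larger rate has Bernoulli departures of rate $a$. Each queue of the stationary always green system is therefore of this type. Its mean is $a(1-a)/(\sigma_j-a)$, as follows from the zero drift of $Q_j^2$. Convergence to stationarity and Fatou's lemma give (b).

For (c), the policy of \cite{Le} gives road $j$ the green share $P^j$ determined by
\[
\log\frac{P^j}{1-P^j}=\eta(Q_j-Q_{j+1}),\qquad Q_{N+1}=0 .
\]
The queues form a Markov chain that can reach the empty state from every state. Unless it is positive recurrent with a finite stationary mean, $\bar Q=\infty$. So consider such a stationary version. Let $O_j$ be the indicator of a departure from $j$ in a given cycle, and $O_0$ that of an external arrival. All of these have mean $a$. The increment of $Q_j^2$ is integrable and hence has mean zero, which gives
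\[
\bE[Q_jO_j]-\bE[Q_jO_{j-1}]=\tfrac12\bE(O_{j-1}-O_j)^2\le1-a .
\]
The conditional mean of $O_j$ is $P^j\,\mathbb I[Q_j>0]$, so $\bE P^j\ge a$. The function $f(p)=p\log\frac p{1-p}$ is convex on $(0,1)$ and increasing on $[\frac12,1)$. As $Q_j-Q_{j+1}\le0$ when $Q_j=0$,
\[
\bE[O_j(Q_j-Q_{j+1})]\ge\bE[P^j(Q_j-Q_{j+1})]=\bE f(P^j)/\eta\ge f(a)/\eta .
\]
Together these give $\bE[Q_jO_{j-1}]\ge\bE[Q_{j+1}O_j]+f(a)/\eta-(1-a)$. Hence
\[
\bE Q_j\ge\bE[Q_jO_{j-1}]\ge(N+1-j)\big(f(a)/\eta-(1-a)\big),
\]
and summing over $j$ proves (c). \qed

\subsection{Formal Proof of Theorem \ref{thm1}}\label{sec:formal}

We first bound the counters over a window of time. A chaining argument avoids the loss of a factor $\log(1/\epsilon)$.

\begin{proposition}\label{prop2}
There is a constant $K_3\ge S_{\max}$ such that, for all integers $t,\tau\ge0$ and $y\ge\max\{1,\epsilon\beta\}$,
\[
\bP\Big(\max_{(t-\tau)^+\le s\le t}|W(s)|>K_3y/\epsilon\Big)\le13n_j(1+\epsilon^2\tau)e^{-y}.
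\]
\end{proposition}

\begin{proof}
Put $K_2=14K_0+4S_{\max}+1$, and choose the integer $J\ge0$ with
\[
K_2/(c\epsilon)\le2^J<2K_2/(c\epsilon).
\]
For $d=0,\dots,J$, cut $[t-4^Jy,t)$ into $2^d$ intervals of length $\ell_d=2^{-d}4^Jy$. We have $\ell_d\ge2^Jy\ge\max\{(1+d)y,\beta\}$. Apply Lemma~\ref{lem:int} to each interval of depth $d$, with $(1+d)y$ in place of $y$. Except with probability
\[
n_j\sum_{d\ge0}2^{d+1}e^{-(1+d)y}\le8n_je^{-y},
\]
all these intervals satisfy $X_i(I)\le K_02^Jy\sqrt{(1+d)2^{-d}}$ for all $i\in j$.

On this event, take any subinterval of $[t-4^Jy,t)$ and round it outwards to the grid of mesh $\ell_J=2^Jy$. Rounding lowers the sum of $\chi_i$ by at most $4S_{\max}2^Jy$. The rounded interval is a disjoint union of the above intervals, with at most two of each depth. Since $\sum_d\sqrt{(1+d)2^{-d}}\le7$ and $\beta\le2^Jy$, we conclude that
\begin{equation}\label{chain}
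\chi_i(I)\le K_22^Jy\qquad\text{for all $i\in j$ and all intervals }I\subset[t-4^Jy,t).
\end{equation}

Except with probability $13n_je^{-y}$, statement \eqref{chain} holds simultaneously for all integers $y'\ge y$ in place of $y$. Given $s\le s'\le t$, take $y'=\max\{y,\lceil(t-s)4^{-J}\rceil\}$, which is at most $y+(t-s)4^{-J}$. This gives
\[
\chi_i([s,s'))\le K_22^Jy+K_22^{-J}(t-s).
\]
For every $t'\in[t-4^J,t]$ and $s\le s'\le t'$, the right side is at most $2K_22^Jy+c\epsilon(t'-s)$. Lemma~\ref{lem:path} with $z=2K_22^Jy$ now yields $|W(t')|\le K_3y/\epsilon$ for all such $t'\ge0$, with a suitable $K_3$. The window in the statement is covered by at most $1+4^{-J}\tau\le1+\epsilon^2\tau$ windows of this kind.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Fix $i\in j$, a time $t$ and an integer $y\ge\max\{1,\epsilon\beta\}$. For $q\ge0$ put
\[
x_q=2^qK_3y/\epsilon\ge2^qy,\qquad \tau_q=\lceil2M^2x_{q+1}^2\rceil .
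\]
Suppose that $B_i(t)>x_0$. Let $s$ be the last time in $[0,t]$ with $B_i(s)\le W_i(s)$; time $0$ has this property. If a token is parked at $i$ in cycle $r$, then $B_i(r+1)\le W_i(r+1)$, because $W_i$ does not decrease during the exchanges. Hence on $[s,t]$ the stock $B_i$ changes only through releases. Choose $q\ge0$ with $x_q<B_i(s)\le x_{q+1}$. There are two cases.

If $t-s\le\tau_q$, then $W_i$ exceeds $x_q$ at some time in $[t-\tau_q,t]$. By Proposition~\ref{prop2}, this has probability at most
\[
13n_j\big(1+12M^2K_3^2(2^qy)^2\big)e^{-2^qy}.
\]

If $t-s>\tau_q$, then $1\le B_i(r)\le x_{q+1}$ for all $r\in[t-\tau_q,t)$. Every such $r$ with $\omega_i(r)\le1/(M^2x_{q+1})$ brings a release, so there are fewer than $x_{q+1}$ of these times. Their number is binomial with mean at least $2x_{q+1}$. By the Chernoff bound, this has probability at most $e^{-x_{q+1}/4}\le e^{-2^qy/2}$.

Summing over $q$ gives $\bP(B_i(t)>x_0)\le K_4M^2e^{-y/2}$. Adding the case $\tau=0$ of Proposition~\ref{prop2}, we obtain
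\[
\bP\big(W_i(t)+B_i(t)>2K_3y/\epsilon\big)\le K_5M^2e^{-y/2}
\]
with $K_5\ge1$. For a real number $y'\ge0$, the choice $y=\lceil1+\epsilon\beta+2\log(K_5M^2)+2y'\rceil$ makes the right side at most $e^{-y'}$. As $M\ge2$, this proves \eqref{tail}. Integrating the tail and enlarging $K_j$ gives \eqref{mean}. Parts (a) and (b) follow from Lemma~\ref{lem:book}.
\end{proof}

\paragraph{Other initial states.}
For a fixed $Q(0)\ne0$, start with $W_i(0)=B_i(0)=Q_i(0)$. Lemma~\ref{lem:book} is unchanged. In Lemma~\ref{lem:flow} we now have $\Psi_{-1}\le b\theta'g_k\le2R\theta\sqrt\ell$, which only changes the constant $4$ to $6$. In Proposition~\ref{prop2}, the condition $|W(0)|\le z+c\epsilon t'$ of Lemma~\ref{lem:path} is automatic when $y\ge\epsilon|W(0)|$. The finitely many smaller values of $y$ are used only with windows of bounded length ending at $t$, so for them the condition holds once $t$ is large. Theorem~\ref{thm1}, and with it Theorem~\ref{thm2}, therefore holds for all sufficiently large $t$, with constants that do not depend on $Q(0)$.

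\subsection{Formal Proof of Theorem \ref{thm2}}

Here $\epsilon$ again denotes the network-wide margin. Put $\nu(t)=\bar a(t)G$. For each $t$ there is $s\in\prod_j\mC_j$ with $\bar a(t)+\epsilon\one<s(I-\bar p)$. Multiplying by $G\ge0$ gives $\nu(t)+\epsilon g\le s$. Hence $\epsilon_j\ge\epsilon\min_{i\in j}g_i$, and also $\nu_i(t)\le S_{\max}$ and $g_i\le S_{\max}/\epsilon$.

By \eqref{load},
\[
\psi(t):=\sum_{r=0}^{t-1}\big(\nu(r)-\lambda(r)\big)=\sum_{r=0}^{t-1}\nu(r)\,\bar p^{\,m(t-r)},
\qquad\text{so}\qquad
0\le\psi(t)\le S_{\max}\sum_{d\ge1}\one\bar p^{\,md}.
\]
The sum in \eqref{local} equals $\psi_i(s)-\psi_i(t)$. Thus \eqref{local} always holds with $\beta_j=S_{\max}\max_{i\in j}g_i\le S_{\max}^2/\epsilon$. If $\one\bar p^{\,m}\le\frac12\one$, it holds with $\beta_j=S_{\max}\le S_{\max}^2/\epsilon_j$. If the demand is constant, then $\lambda(t)\le\nu(t)$, and it holds with $\beta_j=0$. Since $2\log M\ge1$, both parts follow from Theorem~\ref{thm1}(a). \qed

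\end{document}
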